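\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\MM}{\mathrm{MM}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{counterexample}[theorem]{Counterexample}
\newtheorem{question}[theorem]{Question}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\LARGE\textbf{A Gaussian Test for Convolutions of Totally Positive Distributions, without Log-Concavity}}
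\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\normalsize
We ask when the convolution of two {\em totally positive} (MTP$_2$) functions is totally positive. Zartash and Robeva proved that this happens for the uniform distribution on a min-max closed set and a scaled standard Gaussian, and a theorem of Karlin and Rinott covers all log-concave product kernels. Our main result needs neither a product structure nor log-concavity. For any two MTP$_2$ functions with bounded log-Hessians, the log-Hessian of the convolution lies in the closed convex hull of the matrices that the Gaussian convolution formula produces from averaged log-Hessians of the factors. This gives a necessary and sufficient matrix test for classes defined by convex constraints on the log-Hessian. We deduce that the shifted log-Hessian of the Zartash--Robeva estimator is {\em completely positive}, and that no smaller closed set of matrices will do. We also find a sharp threshold for correlated Gaussian kernels in the plane. Finally, we show that one nondegenerate sample rules out every kernel other than a log-concave product, if the estimator is to be totally positive at all bandwidths.
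\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the effect of smoothing on {\em total positivity}. A function $f:\R^d\to[0,\infty)$ is {\em multivariate totally positive of order 2} (MTP$_2$) if
$$
f(x)f(y)\ \leq\ f(x\wedge y)f(x\vee y)\qquad\text{for all }x,y\in\R^d,
$$
with the minimum $\wedge$ and the maximum $\vee$ taken in each coordinate. Call a symmetric matrix a {\em $Z$-matrix} if its off-diagonal entries are nonpositive. For $V$ of class $C^2$, the function $e^{-V}$ is MTP$_2$ exactly when $\nabla^2V$ is everywhere a $Z$-matrix.

Suppose that $X=\{X_1,\dots,X_n\}$ is a sample from an MTP$_2$ density. An ordinary kernel density estimate built from $X$ need not be MTP$_2$. Zartash and Robeva~\cite{ZR} therefore enlarge $X$ to its min-max closure before smoothing with a scaled standard Gaussian, and their main theorem says that the outcome is MTP$_2$. This is a statement about a convolution of two MTP$_2$ distributions, one of which is discrete and so very far from log-concave. Such convolutions can fail to be MTP$_2$ even when both factors are Gaussian.

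For Gaussians, at least, the question is one of linear algebra. If $A,B$ are symmetric and $A+B\succ0$, then the convolution of $e^{-x^TAx/2}$ and $e^{-x^TBx/2}$ is a multiple of $e^{-x^T(A:B)x/2}$, where
\begin{equation}\label{eqn:parallel}
A:B\ =\ B-B(A+B)^{-1}B\ =\ A(A+B)^{-1}B
\end{equation}
is the parallel sum of Anderson and Duffin~\cite{AD}. Note that $A$ and $B$ may be indefinite.

Our main result (cf.\ Theorem~\ref{thm:conv}) shows that this computation governs the general case. If $f$ and $g$ are MTP$_2$ and have bounded log-Hessians, then $-\nabla^2\log(f*g)$ is a limit of convex combinations of matrices $A:B$, where $A$ is an average of $-\nabla^2\log f$ and $B$ is an average of $-\nabla^2\log g$. Both factors may have dependent coordinates and any number of modes. We use this to strengthen the conclusion of the Zartash--Robeva theorem to its optimal pointwise form (cf.\ Theorem~\ref{thm:main}), and to obtain preservation theorems for correlated kernels (cf.\ Theorem~\ref{thm:plane}). A separate argument identifies all the kernels that can replace the Gaussian in their estimator (cf.\ Theorem~\ref{thm:kernels}).

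\subsection{Related work}\label{sec:work}

The basic consequence of total positivity is the FKG inequality~\cite{FKG,KR}: bounded increasing functions are nonnegatively correlated under an MTP$_2$ density or probability mass function. On convolutions, the strongest earlier result that we know is due to Karlin and Rinott~\cite[Proposition 3.7]{KR}:
\begin{quote}
(KR)\quad If $f$ is an MTP$_2$ density and $K$ is a product of univariate log-concave densities, then $f*K$ is MTP$_2$.
\end{quote}
They also give two MTP$_2$ Gaussians on $\R^3$ whose convolution is not MTP$_2$~\cite[p.~486]{KR}. Madiman, Melbourne and Roberto~\cite{MMR} point out that (KR) answers the question on Gaussian convolution raised in~\cite{ZR}, and extend it to four-function inequalities. They further observe, heuristically, that the hypothesis needed for their proof forces $K$ to be a log-concave product. Theorem~\ref{thm:kernels} shows that the preservation of total positivity itself forces this.

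For log-concave factors, Brascamp and Lieb~\cite[Theorem 4.3]{BL} bound the log-Hessian of a convolution by a parallel sum in the positive semidefinite order; see \cite[Section 3.6]{MNT} for bounds in both directions. Ross and Witt Nystr\"om~\cite{RW} extend Pr\'ekopa's theorem to convex Hessian constraints that are stable under adding positive semidefinite matrices. The sign of an off-diagonal entry is not a constraint of that kind.

Our proof takes two independent copies of a random vector and conditions on their sum. This device is classical. It appears in Ginibre's work on correlation inequalities~\cite{Gin} and in Lieb's on Gaussian maximizers~\cite{Lieb}, and Nakamura and Tsuji~\cite{NT} iterate Ball's version of it within classes of log-concave functions with Hessian bounds. Without log-concavity, the conditioned distributions may split among distant modes. The main work here is to control that splitting, which we do with total positivity and a Perron--Frobenius argument.

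\subsection{Organization}
Section~\ref{sec:tpkde} states our results on the estimator. Section~\ref{sec:conv} states the convolution theorem and the estimate behind it, Proposition~\ref{prop}, and deduces Theorem~\ref{thm:main}. Proposition~\ref{prop} is proved in Section~\ref{sec:prop_proof}. Section~\ref{sec:plane} treats correlated kernels, and Section~\ref{sec:conclusion} lists open questions. The appendices contain the proofs of Theorems~\ref{thm:conv} and~\ref{thm:kernels} and the details of a counterexample.

\section{The Totally Positive Kernel Density Estimator (TPKDE)}\label{sec:tpkde}

We recall the estimator of~\cite{ZR}, allowing an arbitrary kernel. Write $\gamma_h$ for the centered Gaussian density with covariance $h^2I$.

\begin{definition}
Let $X\subset\R^d$ be finite and nonempty, and let $\MM(X)$ be the smallest superset of $X$ closed under $\wedge$ and $\vee$. For a probability density $K$ and $h>0$, the {\em TPKDE} is
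$$
\hat f_{K,h}(z)=\frac1{|\MM(X)|}\sum_{s\in\MM(X)}\frac1{h^d}K\Big(\frac{z-s}h\Big).
$$
When $K=\gamma_1$ we write $\hat f_h$.
\end{definition}

To treat discrete and continuous distributions together, we say that a probability distribution $Q$ is MTP$_2$ if it is a weak limit of distributions with MTP$_2$ densities. Letting $h\to0$ in~\cite[Theorem 4]{ZR} shows that the uniform distribution on $\MM(X)$ is MTP$_2$. By (KR) and a pointwise limit, $Q*\gamma_h$ is an MTP$_2$ function whenever $Q$ is an MTP$_2$ distribution.

For every probability distribution $Q$, differentiation gives
\begin{equation}\label{eqn:Gamma}
\Gamma(z):=h^{-2}I+\nabla^2\log(Q*\gamma_h)(z)=h^{-4}\Cov(Q_z),\qquad Q_z(dx)\propto\gamma_h(z-x)Q(dx).
\end{equation}
So $\Gamma(z)$ is always positive semidefinite. The theorem of Zartash and Robeva says precisely that for the TPKDE its entries are also nonnegative. We show that more is true.

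\begin{definition}
A matrix is {\em completely positive} if it is a finite sum of matrices $vv^T$ with $v\in[0,\infty)^d$. These matrices form a closed convex cone~\cite{BS}.
\end{definition}

\begin{theorem}\label{thm:main}
Let $h>0$ and $z\in\R^d$.
\begin{enumerate}
\item[(a)] For every sample, the matrix $h^{-2}I+\nabla^2\log\hat f_h(z)$ is completely positive. The same holds with $Q*\gamma_h$ in place of $\hat f_h$, for every MTP$_2$ distribution $Q$.
\item[(b)] As the sample varies, the matrices $h^{-2}I+\nabla^2\log\hat f_h(z)$ form a dense subset of the completely positive cone.
\end{enumerate}
\end{theorem}

This follows from Theorem~\ref{thm:conv}, and we give the proof at the end of Section~\ref{sec:conv}.

\begin{remark}
For $d\le4$, a positive semidefinite matrix with nonnegative entries is completely positive~\cite{BS}, so (a) is equivalent to total positivity. For every $d\ge5$ it is strictly stronger. For example, the Horn form $\sum_{i=1}^5(v_i^2-2v_iv_{i+1}+2v_iv_{i+2})$, with indices modulo 5, is nonnegative on $[0,\infty)^5$~\cite{BS}. Hence the TPKDE satisfies
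$$
\sum_{i=1}^5\big(\Gamma_{ii}-2\Gamma_{i,i+1}+2\Gamma_{i,i+2}\big)\ge0.
$$
This inequality fails for the symmetric matrix with $\Gamma_{ii}=1$, $\Gamma_{i,i+1}=3/5$ and $\Gamma_{i,i+2}=0$, which is nonnegative and positive definite. Letting $h\to\infty$ in \eqref{eqn:Gamma} also shows that the covariance matrix of an MTP$_2$ distribution, when it exists, is completely positive.
\end{remark}

We turn to the choice of kernel. One correlated Gaussian kernel is known to fail for one sample~\cite[Counterexample 5]{ZR}. Call a sample $X$ {\em nondegenerate} if, for all $i\ne j$, the projection of $\MM(X)$ to the coordinates $i,j$ is neither a chain nor a Cartesian product.

\begin{theorem}\label{thm:kernels}
Let $d\ge2$, let $K$ be any probability density on $\R^d$, and fix one nondegenerate sample. The following are equivalent.
\begin{enumerate}
\item[(a)] For this sample, $\hat f_{K,h}$ defines an MTP$_2$ distribution for every $h>0$.
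\item[(b)] $Q*K$ is an MTP$_2$ distribution for every MTP$_2$ distribution $Q$.
\item[(c)] $K$ is almost everywhere equal to a product of univariate log-concave densities.
\end{enumerate}
\end{theorem}

The new implication is (a)$\Rightarrow$(c). We prove it in Appendix~\ref{appendix:B}, where we also check that an i.i.d.\ sample from an MTP$_2$ density is nondegenerate with probability tending to one.

\section{Convolutions of MTP$_2$ Functions}\label{sec:conv}

We now let both factors of the convolution be general.

\begin{definition}
A function $f=e^{-V}$ is {\em regular} if $V\in C^2(\R^d)$ and $\nabla^2V$ is bounded. We do not require $f$ to be integrable. We write $H(f)$ for the closed convex hull of $\{\nabla^2V(x):x\in\R^d\}$.
\end{definition}

Thus $H(f)$ is compact, and $f$ is MTP$_2$ if and only if $H(f)$ consists of $Z$-matrices.

\begin{theorem}\label{thm:conv}
Let $f$ and $g$ be regular MTP$_2$ functions on $\R^d$ such that $f*g$ is finite everywhere. Then $f*g$ is of class $C^2$, and for every $z\in\R^d$,
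$$
-\nabla^2\log(f*g)(z)\ \in\ \overline{\operatorname{conv}}\,\big\{A:B\ \big|\ A\in H(f),\ B\in H(g),\ A+B\succ0\big\}.
$$
\end{theorem}

Pairs for which $A+B$ is not positive definite may well occur in $H(f)\times H(g)$. The theorem says that they can be ignored.

\begin{corollary}[Gaussian test]\label{cor:test}
Let $\cA$ and $\cB$ be closed convex sets of $Z$-matrices. The following are equivalent.
\begin{enumerate}
\item[(a)] $f*g$ is MTP$_2$ whenever $f,g$ are regular, $H(f)\subseteq\cA$, $H(g)\subseteq\cB$, and $f*g$ is finite everywhere.
\item[(b)] $A:B$ is a $Z$-matrix whenever $A\in\cA$, $B\in\cB$ and $A+B\succ0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a)$\Rightarrow$(b), take $f=e^{-x^TAx/2}$ and $g=e^{-x^TBx/2}$. The converse follows from Theorem~\ref{thm:conv}, since the $Z$-matrices form a closed convex set.
\end{proof}

For regular functions, (KR) is the case in which $\cA$ consists of all $Z$-matrices and $\cB$ of the nonnegative diagonal matrices. Condition (b) then holds because the inverse of a positive definite $Z$-matrix has nonnegative entries.

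The conclusion of Theorem~\ref{thm:conv} makes sense for all regular functions, but total positivity cannot simply be dropped from the hypothesis.

\begin{counterexample}\label{counter}
On $\R^3$, let $g(x)=e^{-x_1^2-(x_2^2+x_3^2)/2}$ and
$$
f(x)=\exp\Big(-N\cos(x_1)\,J_0\big(\sqrt{x_2^2+x_3^2}\,\big)\Big),
$$
where $J_0$ is the Bessel function. Both functions are regular and $f*g$ is finite. For large $N$, the conclusion of Theorem~\ref{thm:conv} fails at $z=0$.
\end{counterexample}

We verify this in Appendix~\ref{appendix:C}.

The proof of Theorem~\ref{thm:conv}, given in Appendix~\ref{appendix:A}, reduces it to an approximate statement about even potentials multiplied by a large number $N$. To formulate that statement, fix $L>0$ and compact convex sets $\cA,\cB$ of $Z$-matrices that satisfy the following condition.

\medskip\noindent
\textbf{Condition I.} {\em There are $A_*\in\cA$ and $B_*\in\cB$ with $M_*:=A_*+B_*\succ0$. There are also $\delta>0$ and a connected graph on $\{1,\dots,d\}$ such that $M_{ij}\le-\delta$ for every edge $i\sim j$ and every $M\in\cA+\cB$.}

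\medskip
For $N\ge1$, let $\cP_N$ be the set of pairs $(V,U)$ of $C^2$ functions such that $N^{-1}\nabla^2V$ and $N^{-1}\nabla^2U$ are $L$-Lipschitz maps into $\cA$ and $\cB$ respectively, and $\int(1+\|x\|^2)e^{-V-U}dx<\infty$. For such a pair, let $\xi$ have density proportional to $e^{-V-U}$, and put
\begin{equation}\label{eqn:qtau}
q=\frac1N\Big(\E\,\nabla^2U(\xi)-\Cov\big(\nabla U(\xi)\big)\Big),\qquad\tau=N\tr\Cov(\xi).
\end{equation}

\begin{proposition}\label{prop}
Assume Condition I. Let $\ell$ be a linear functional on symmetric matrices and $\beta$ a number such that $\ell(A:B)\le\beta$ whenever $A\in\cA$, $B\in\cB$ and $A+B\succ0$. Then for every $\varepsilon>0$ there is $N_0$ such that
\begin{equation}\label{eqn:prop}
\ell(q)\le\beta+\varepsilon(1+\tau)
\end{equation}
for all $N\ge N_0$ and all $(V,U)\in\cP_N$ with $V$ and $U$ even.
\end{proposition}

When $e^{-V-U}$ has several modes, $\tau$ can be of order $N$. The error term is nevertheless harmless, because the reduction in Appendix~\ref{appendix:A} preserves the mean of $\tau$ as well as that of $q$.

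We can now prove the result on the estimator.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) We first recall why the inverse of a positive definite $Z$-matrix $M$ is completely positive. Let $\lambda$ be the largest eigenvalue of $M$. Then $P=I-M/\lambda$ has nonnegative entries and spectrum in $[0,1)$. Hence
$$
M^{-1/2}=\lambda^{-1/2}\sum_{k\ge0}\binom{2k}k4^{-k}P^k
$$
has nonnegative entries, and $M^{-1}$ is the sum of $vv^T$ over its columns $v$.

Let $f$ be a regular MTP$_2$ density and $g=\gamma_h$. The only element of $H(g)$ is $B=h^{-2}I$, and $h^{-2}I-(A:B)=h^{-4}(A+B)^{-1}$ is completely positive whenever $A\in H(f)$ and $A+B\succ0$. By Theorem~\ref{thm:conv}, so is $h^{-2}I+\nabla^2\log(f*\gamma_h)(z)$.

Now let $Q$ be any MTP$_2$ distribution. Restrict $Q*\gamma_\sigma$ to $[-1/\sigma,1/\sigma]^d$, normalize, and convolve with $\gamma_\sigma$ again. The resulting density is MTP$_2$ by (KR), is regular by \eqref{eqn:Gamma}, and converges weakly to $Q$ as $\sigma\to0$. The matrix $\Gamma(z)$ is weakly continuous in $Q$, because $\gamma_h$ and its first two derivatives are bounded and continuous. Since the cone is closed, (a) follows.

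(b) By translation we may take $z=0$. By \eqref{eqn:Gamma} it suffices to approximate $C=\sum_{k=1}^rv_kv_k^T$, with all $v_k\in(0,\infty)^d$, by matrices $\Cov(Q_0)$ with $Q$ uniform on a finite chain. Let $\omega$ be uniform on $[0,1]$, let $0<\varepsilon<1$, and put
$$
\zeta=\sum_{k=1}^r\varepsilon^{-k}v_k\,\mathbf 1\{\omega\le\varepsilon^{2k}\}.
$$
As $\varepsilon\to0$ we have $\E\zeta\to0$ and $\E\zeta\zeta^T=\sum_{k,l}\varepsilon^{|k-l|}v_kv_l^T\to C$. The values $s_0,\dots,s_r$ of $\zeta$ increase strictly in every coordinate. Choose positive integers $n_j$ for which $n_j\gamma_h(s_j)$, once normalized, is as close as we like to $\mathbb P(\zeta=s_j)$. For small $\eta>0$, the points $s_j+l\eta(1,\dots,1)$ with $1\le l\le n_j$ form a chain. If $Q$ is uniform on this chain, then $\Cov(Q_0)$ is as close as we like to $\Cov(\zeta)$.
\end{proof}

\section{Proof of Proposition~\ref{prop}}\label{sec:prop_proof}

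In this section $|x|$ denotes the vector $(|x_1|,\dots,|x_d|)$, and $t_-=\max(-t,0)$. Sums over $i\sim j$ count each edge once. Constants do not depend on $N$ or on the pair $(V,U)$.

Let $(V,U)\in\cP_N$ be even, and put $W=V+U$, $y=\sqrt N\,x$ and $Y=\sqrt N\,\xi$. Define
$$
A(x)=\frac1N\int_0^1\nabla^2V(tx)\,dt\in\cA,\qquad B(x)=\frac1N\int_0^1\nabla^2U(tx)\,dt\in\cB,
$$
and $M(x)=A(x)+B(x)$. The gradients vanish at the origin, so $\nabla U(x)=\sqrt NB(x)y$ and $\nabla W(x)=\sqrt NM(x)y$. By symmetry $\xi$ and $\nabla U(\xi)$ have mean zero. Therefore
\begin{equation}\label{eqn:qeven}
q=\frac1N\E\,\nabla^2U(\xi)-\E\big[B(\xi)YY^TB(\xi)\big],\qquad\tau=\E\|Y\|^2.
\end{equation}
The difficulty lies in the large values of $Y$. We control them through
$$
D(x)=\|M(x)y\|^2+\big\|M(|x|)\,|y|\big\|^2+\sum_{i\sim j}(y_iy_j)_-.
$$
The first lemma says that $D(\xi)$ stays of order one, however large $Y$ is.

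\begin{lemma}\label{lem:moment}
There is a constant $C_0$ such that $\E D(\xi)^2\le C_0$.
\end{lemma}

\begin{proof}
Let $L_0$ bound the operator norm on $\cA+\cB$. For $a\in\R^d$, Taylor's theorem gives
$$
W(x+a/\sqrt N)\le W(x)+a^TM(x)y+L_0\|a\|^2/2.
$$
Since $\int e^{-W}$ is unchanged by translation, it follows that $\E\exp(-a^TM(\xi)Y)\le e^{L_0\|a\|^2/2}$. Taking $a=\pm e_i$ bounds $\E\|M(\xi)Y\|^4$ by a constant.

By Condition I, the even function $\widetilde W(x)=W(x)+\delta N\sum_{i\sim j}x_ix_j$ has nonpositive mixed second derivatives, so $e^{-\widetilde W}$ is MTP$_2$. The maximum and minimum of $x$ and $-x$ are $|x|$ and $-|x|$. Hence $\widetilde W(|x|)\le\widetilde W(x)$, that is,
$$
W(x)\ge W(|x|)+2\delta\sum_{i\sim j}(y_iy_j)_-.
$$
Thus for every measurable $\varphi\ge0$,
$$
\E\Big[\varphi(|\xi|)\exp\Big(2\delta\sum_{i\sim j}(Y_iY_j)_-\Big)\Big]\le\frac{\int\varphi(|x|)e^{-W(|x|)}dx}{\int e^{-W(x)}dx}\le2^d\,\E\varphi(\xi).
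$$
The choice $\varphi(x)=\|M(x)y\|^4$ bounds the second moment of the second term of $D(\xi)$. The choice $\varphi=1$ bounds that of the third.
\end{proof}

The second lemma says that when $D$ is small compared with $\|y\|^2$, the contribution to $\ell(q)$ has almost the right sign.

\begin{lemma}\label{lem:sign}
For every $\eta>0$ there is a constant $C_\eta$ such that, for all $x$,
$$
-\ell\big(B(x)yy^TB(x)\big)\le\eta\|y\|^2+C_\eta D(x).
$$
\end{lemma}

\begin{proof}
On the compact set of tuples $(A,B,M',y)$ with $A\in\cA$, $B\in\cB$, $M'\in\cA+\cB$ and $\|y\|=1$, consider
$$
\Delta=\|(A+B)y\|^2+\big\|M'|y|\big\|^2+\sum_{i\sim j}(y_iy_j)_-.
$$
We claim that $\Delta=0$ implies $-\ell(Byy^TB)\le0$. Given the claim, $\Delta$ is bounded away from zero on the compact subset where $-\ell(Byy^TB)\ge\eta$. So $-\ell(Byy^TB)\le\eta+C_\eta\Delta$ everywhere for some $C_\eta$, and the lemma follows by homogeneity in $y$.

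Suppose that $\Delta=0$. If $y_i=0$, then $\sum_{j\ne i}M'_{ij}|y_j|=0$. All terms of this sum are nonpositive, so $y_j=0$ for every neighbor $j$ of $i$. Connectedness would then give $y=0$. Hence no coordinate of $y$ vanishes. Neighboring coordinates have the same sign, so after replacing $y$ by $-y$ if necessary, all of them are positive.

Put $M=A+B$. Since $My=0$, for every $w\in\R^d$ we have
$$
w^TMw=\sum_{i<j}(-M_{ij})\,y_iy_j\Big(\frac{w_i}{y_i}-\frac{w_j}{y_j}\Big)^2.
$$
So $M$ is positive semidefinite, with kernel $\R y$. For $0<t\le1$ let $A_t=(1-t)A+tA_*$ and $B_t=(1-t)B+tB_*$. Then $A_t+B_t=(1-t)M+tM_*\succ0$, and therefore $\ell(A_t:B_t)\le\beta$. Diagonalizing the quadratic forms $M$ and $M_*$ simultaneously shows that, as $t\to0$,
$$
t(A_t+B_t)^{-1}\to\frac{yy^T}{y^TM_*y},\qquad\text{and so}\qquad t\,(A_t:B_t)\to-\frac{Byy^TB}{y^TM_*y}.
$$
Passing to the limit in $t\,\ell(A_t:B_t)\le t\beta$ proves the claim.
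\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Suppose that there are $N_n\to\infty$ and even pairs $(V_n,U_n)\in\cP_{N_n}$ with
\begin{equation}\label{eqn:contra}
\ell(q_n)>\beta+\varepsilon(1+\tau_n).
\end{equation}
By \eqref{eqn:qeven} and the two lemmas with $\eta=\varepsilon/2$, we have $\ell(q_n)\le C+\varepsilon\tau_n/2$ for a constant $C$. Together with \eqref{eqn:contra}, this gives $\tau_n\le T$ for some finite $T$.

Pass to a subsequence along which $N_n^{-1}\nabla^2V_n(0)\to A\in\cA$ and $N_n^{-1}\nabla^2U_n(0)\to B\in\cB$, and put $M=A+B$. The density of $Y_n$ is $Z_n^{-1}e^{-w_n}$, where $w_n(y)=W_n(y/\sqrt{N_n})-W_n(0)$ and $Z_n$ is a normalizing constant. By the Lipschitz condition,
$$
w_n(y)\to y^TMy/2\qquad\text{and}\qquad B_n(y/\sqrt{N_n})\to B
$$
uniformly on bounded sets. For every $R>0$, Markov's inequality gives
$$
1-\frac T{R^2}\le\frac1{Z_n}\int_{\|y\|\le R}e^{-w_n(y)}dy\le1.
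$$
Hence $Z_n$ is bounded away from $0$ and $\infty$, and along a further subsequence $Z_n\to Z$. Letting $n\to\infty$ and then $R\to\infty$ shows that $Z^{-1}e^{-y^TMy/2}$ is a probability density. Thus $M\succ0$, and this is the density of a centered Gaussian vector $G$ with covariance $M^{-1}$.

The first term of $q_n$ in \eqref{eqn:qeven} tends to $B$, by the Lipschitz condition and $\E\|\xi_n\|^2\le T/N_n$. We split the second term according to whether $\|Y_n\|\le R$. On $\{\|Y_n\|\le R\}$ we use the uniform convergence above. On $\{\|Y_n\|>R\}$ we use Lemma~\ref{lem:sign}, then the Cauchy--Schwarz inequality and Lemma~\ref{lem:moment}. The result is
$$
\limsup_n\ell(q_n)\le\ell(B)-\E\big[\ell(BGG^TB)\,\mathbf 1\{\|G\|\le R\}\big]+\eta T+\frac{C_\eta\sqrt{C_0T}}R.
$$
Let $R\to\infty$ and then $\eta\to0$. The right side tends to $\ell(B-BM^{-1}B)=\ell(A:B)\le\beta$, which contradicts \eqref{eqn:contra}.
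\end{proof}

\section{Extending to Correlated Kernels}\label{sec:plane}

By Theorem~\ref{thm:kernels}, a kernel with dependent coordinates destroys the total positivity of some distribution. The Gaussian test finds large classes on which it does no harm. We carry this out for $d=2$.

Call a regular MTP$_2$ density $f=e^{-V}$ on $\R^2$ {\em separately log-concave} if the second derivatives $V_{11}$ and $V_{22}$ are nonnegative. Such a density can have any number of modes. Examples are given by $V=\phi(x_1)+\phi(x_2)-\Lambda x_1x_2$ with $\phi$ convex and $\phi''$ oscillating around $\Lambda>0$ on a long interval. Define
$$
\kappa(f)=\inf_x\Big(\sqrt{V_{11}(x)V_{22}(x)}+V_{12}(x)\Big).
$$
Then $f$ is log-concave exactly when $\kappa(f)\ge0$. Part (a) below lets a surplus of log-concavity in one factor pay for a deficit in the other.

\begin{theorem}\label{thm:plane}
\begin{enumerate}
\item[(a)] Let $f,g$ be separately log-concave regular MTP$_2$ densities on $\R^2$. If $\kappa(f)+\kappa(g)\ge0$, then $f*g$ is MTP$_2$.
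\item[(b)] Let $g$ be a Gaussian density on $\R^2$ whose covariance matrix $\Sigma$ has $\Sigma_{12}\ge0$, and let $\Lambda\ge0$. Then $f*g$ is MTP$_2$ for all separately log-concave regular MTP$_2$ densities $f$ with $\partial_1\partial_2\log f\le\Lambda$ if and only if
$$
\Lambda\,\Sigma_{12}\le1.
$$
\end{enumerate}
\end{theorem}

\begin{proof}
The adjugate is linear on $2\times2$ matrices, so \eqref{eqn:parallel} becomes
$$
A:B=\frac{(\det A)B+(\det B)A}{\det(A+B)}.
$$
Write $c=-A_{12}$ and $c'=-B_{12}$. When $A+B\succ0$, the matrix $A:B$ is thus a $Z$-matrix if and only if
\begin{equation}\label{eqn:plane}
c'\det A+c\det B\ge0.
\end{equation}

(a) The function $\kappa(A)=\sqrt{A_{11}A_{22}}+A_{12}$ is continuous and concave on symmetric matrices with nonnegative diagonal. So $\kappa(A)\ge\kappa(f)$ on $H(f)$ and $\kappa(B)\ge\kappa(g)$ on $H(g)$. Moreover $\det A=(c+\kappa(A))^2-c^2\ge2c\,\kappa(A)$, and likewise for $B$. The left side of \eqref{eqn:plane} is therefore at least $2cc'(\kappa(A)+\kappa(B))\ge0$, and Corollary~\ref{cor:test} applies.

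(b) We may assume that $g$ is centered. Here $B=\Sigma^{-1}$ and $c'=\Sigma_{12}\det B$, so \eqref{eqn:plane} reads $\Sigma_{12}\det A+c\ge0$. On $H(f)$ we have $\det A\ge-c^2$ and $0\le c\le\Lambda$. So \eqref{eqn:plane} holds if $\Lambda\Sigma_{12}\le1$, and Corollary~\ref{cor:test} applies again.

Suppose instead that $\Lambda\Sigma_{12}>1$. Take $A=\left(\begin{smallmatrix}a&-\Lambda\\-\Lambda&0\end{smallmatrix}\right)$, with $a>0$ so large that $A+B\succ0$. Then \eqref{eqn:plane} fails. Let $\chi$ be a convex $C^2$ function that vanishes on $(-\infty,0]$ and has $\chi''=1+\Lambda^2/a$ on $[1,\infty)$. For $R>0$, the function
$$
f_R(x)=\exp\big(-x^TAx/2-\chi(|x_2|-R)\big)
$$
is integrable, and after normalization it belongs to the class in (b). As $R\to\infty$, monotone convergence shows that $f_R*g$ tends pointwise to a positive multiple of $e^{-z^T(A:B)z/2}$. This limit is not MTP$_2$, so $f_R*g$ is not MTP$_2$ for large $R$.
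\end{proof}

For the kernel of~\cite[Counterexample 5]{ZR} at bandwidth $h$, the condition in (b) is $2h^2\Lambda\le1$. Note also that in (b) not even the integrand $f(x)g(z-x)$ need be log-concave. If $\Sigma$ has unit diagonal, $\Sigma_{12}=\rho\in(0,1)$, and $A$ has zero diagonal with $c=1/\rho$, then $A+\Sigma^{-1}$ is indefinite.

The log-concave case of (a) shows that the three-dimensional Gaussian counterexample of Karlin and Rinott has no log-concave analogue in the plane.

\begin{corollary}
The convolution of two log-concave MTP$_2$ densities on $\R^2$ is MTP$_2$.
\end{corollary}

\begin{proof}
Let $f,g$ be the two densities. Then $f*\gamma_\sigma$ and $g*\gamma_\sigma$ are MTP$_2$ by (KR), and log-concave because convolution preserves log-concavity~\cite{Pre}. By \eqref{eqn:Gamma} their log-Hessians lie between $-\sigma^{-2}I$ and $0$, so they are regular. Theorem~\ref{thm:plane}(a) shows that $f*g*\gamma_{\sqrt2\sigma}$ is MTP$_2$. Log-concave densities are bounded, so $f*g$ is bounded and continuous. It is therefore the pointwise limit of these functions as $\sigma\to0$.
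\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that, within classes given by convex constraints on the log-Hessian, quadratic potentials decide whether convolutions of MTP$_2$ functions are MTP$_2$. For the TPKDE, we found the closure of the set of possible log-Hessians and the exact set of kernels that work at all bandwidths. These results concern the shape of the estimator, and we make no claim about its consistency.

Where we needed to remove regularity, we did so by approximation. It is not clear that an approximation respecting a given convex constraint always exists.

\begin{question}
Does Corollary~\ref{cor:test} hold for $C^2$ potentials with unbounded Hessians?
\end{question}

The proof of Theorem~\ref{thm:kernels} uses very small and very large bandwidths, which leaves the following open.

\begin{problem}
Given an MTP$_2$ density and a sequence of bandwidths $h_n\to0$, determine the kernels for which the TPKDE is MTP$_2$ with probability tending to one.
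\end{problem}

\begin{thebibliography}{MMR25}

\bibitem[AD69]{AD} W.~N. Anderson and R.~J. Duffin. Series and parallel addition of matrices. {\em J. Math. Anal. Appl.}, 26:576--594, 1969.

\bibitem[BL76]{BL} H.~J. Brascamp and E.~H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. {\em J. Funct. Anal.}, 22:366--389, 1976.

\bibitem[BS03]{BS} A.~Berman and N.~Shaked-Monderer. {\em Completely Positive Matrices}. World Scientific, 2003.

\bibitem[FKG71]{FKG} C.~M. Fortuin, P.~W. Kasteleyn, and J.~Ginibre. Correlation inequalities on some partially ordered sets. {\em Comm. Math. Phys.}, 22:89--103, 1971.

\bibitem[Gin70]{Gin} J.~Ginibre. General formulation of Griffiths' inequalities. {\em Comm. Math. Phys.}, 16:310--328, 1970.

\bibitem[KR80]{KR} S.~Karlin and Y.~Rinott. Classes of orderings of measures and related correlation inequalities. I. Multivariate totally positive distributions. {\em J. Multivariate Anal.}, 10:467--498, 1980.

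\bibitem[Lie90]{Lieb} E.~H. Lieb. Gaussian kernels have only Gaussian maximizers. {\em Invent. Math.}, 102:179--208, 1990.

\bibitem[MMR25]{MMR} M.~Madiman, J.~Melbourne, and C.~Roberto. Four function theorems through optimal transport and entropic analogs. arXiv:2512.19003.

\bibitem[MNT26]{MNT} E.~Milman, S.~Nakamura, and H.~Tsuji. The Gaussian conjugate Rogers--Shephard inequality. arXiv:2602.07981.

\bibitem[NT24]{NT} S.~Nakamura and H.~Tsuji. A generalized Legendre duality relation and Gaussian saturation. arXiv:2409.13611.

\bibitem[Pre73]{Pre} A.~Pr\'ekopa. On logarithmic concave measures and functions. {\em Acta Sci. Math. (Szeged)}, 34:335--343, 1973.

\bibitem[RW22]{RW} J.~Ross and D.~Witt Nystr\"om. Interpolation, Prekopa and Brunn--Minkowski for $F$-subharmonicity. arXiv:2206.00576.

\bibitem[ZR22]{ZR} A.~Zartash and E.~Robeva. Convolutions of totally positive distributions with applications to kernel density estimation. {\em Algebraic Statistics}, 13(1):57--79, 2022. Statement numbers refer to arXiv:1910.02345.

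\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:conv}}\label{appendix:A}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Write $f=e^{-V}$ and $g=e^{-U}$, and let $\cD$ be the closed convex hull in the statement.

\medskip\noindent{\em Step 1: a formula for the Hessian.}
Fix $z$, let $\xi$ have density $\rho(x)\propto f(x)g(z-x)$, and put $p(x)=\nabla U(z-x)$. Since $\nabla^2U$ is bounded,
$$
\big|U(z+a-x)-U(z-x)-a^Tp(x)\big|\le C\|a\|^2.
$$
The finiteness of $(f*g)(z+a)$ thus gives $\E e^{-a^Tp(\xi)}<\infty$ for all $a$, and so $\E e^{2\|p(\xi)\|}<\infty$. For $\|z'-z\|\le1$, the function $f(x)g(z'-x)$ and its first two derivatives in $z'$ are bounded by a constant times the integrable function $\rho(x)e^{2\|p(x)\|}$. Hence $f*g$ is $C^2$, and differentiating under the integral gives
\begin{equation}\label{eqn:hess}
-\nabla^2\log(f*g)(z)=\E\,\nabla^2U(z-\xi)-\Cov\big(\nabla U(z-\xi)\big).
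\end{equation}
Total positivity has not been used so far.

Let $W=-\log\rho$. Applying \eqref{eqn:hess} to the constant function $1*\rho$ gives $\E\nabla^2W(\xi)=\Cov(\nabla W(\xi))$. This matrix is positive definite. Otherwise some directional derivative of $W$ would be constant, and $\rho$ could not be integrable. So the matrices $A_0=\E\nabla^2V(\xi)\in H(f)$ and $B_0=\E\nabla^2U(z-\xi)\in H(g)$ satisfy $A_0+B_0\succ0$. In particular $\cD$ is nonempty.

\medskip\noindent{\em Step 2: reduction to Condition I.}
Join $i\ne j$ by an edge if $M_{ij}<0$ for some $M\in H(f)+H(g)$. If $i$ and $j$ lie in different components, then $\partial_i\partial_jV=\partial_i\partial_jU=0$ everywhere. So $f$, $g$ and $f*g$ factor over the components. The sets $H(f)$, $H(g)$ and $\cD$ consist of block diagonal matrices and are the Cartesian products of the corresponding sets for the factors. We may therefore assume that the graph is connected.

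For each edge, choose a pair in $H(f)\times H(g)$ whose sum is negative on that edge. Form a convex combination $(A_*,B_*)$ of these pairs and $(A_0,B_0)$, with all weights positive and almost all the weight on $(A_0,B_0)$. Then $A_*+B_*$ is positive definite and is negative on every edge. Let $f_*=e^{-x^TA_*x/2}$ and $g_*=e^{-x^TB_*x/2}$, and for $0<t<1$ put
$$
f_t=f^{1-t}f_*^t,\qquad g_t=g^{1-t}g_*^t.
$$
The Hessians of $-\log f_t$ and $-\log g_t$ lie in
$$
\cA=(1-t)H(f)+tA_*\subseteq H(f)\qquad\text{and}\qquad\cB=(1-t)H(g)+tB_*\subseteq H(g),
$$
and these sets satisfy Condition I. By H\"older's inequality, $\int(1+\|x\|^2)f_t(x)g_t(z-x)\,dx<\infty$ for all $z$. Also
$$
f_t(x)g_t(z-x)\le f(x)g(z-x)+f_*(x)g_*(z-x).
$$
With the bound from Step 1, dominated convergence shows that $(f_t*g_t)(z)$ is jointly continuous in $(t,z)$, including at $t=0$. Hence $\log(f_t*g_t)\to\log(f*g)$ locally uniformly as $t\to0$.

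Next, convolve $-\log f_t$ and $-\log g_t$ with a smooth even probability density supported in a ball of radius $\eta$. The new Hessians still lie in $\cA$ and $\cB$, and they are Lipschitz. The two potentials change uniformly by $O(\eta^2)$, and hence so does the logarithm of the convolution.

Finally, among $C^2$ functions $\varphi$, the property that $\nabla^2\varphi\in\cD$ everywhere is preserved by locally uniform limits. Indeed, suppose that $\varphi_n\to\varphi$ locally uniformly and that $\theta$ is a compactly supported mollifier. Then $(\nabla^2\varphi_n)*\theta$ takes values in $\cD$ and converges pointwise to $(\nabla^2\varphi)*\theta$, and we can let the support of $\theta$ shrink to the origin.

It is thus enough to prove the conclusion, with the original set $\cD$, for the approximating functions. For these, the pair $(V,U(z-\cdot))$ belongs to $\cP_1$ for a suitable $L$, and the right side of \eqref{eqn:hess} is its matrix $q$. The set $\cD$ is an intersection of half-spaces $\{\ell\le\beta\}$, each of which satisfies the hypothesis of Proposition~\ref{prop}. It remains to show that $\ell(q)\le\beta$ for every such half-space and every pair in $\cP_1$.

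\medskip\noindent{\em Step 3: doubling.}
Let $(V,U)\in\cP_N$, and let $\xi,\xi'$ be independent with density proportional to $e^{-V-U}$. Put $u=(\xi+\xi')/2$ and $\zeta=(\xi-\xi')/2$. Given $u$, the density of $\zeta$ is proportional to $e^{-V_u-U_u}$, where
$$
V_u(x)=V(u+x)+V(u-x),\qquad U_u(x)=U(u+x)+U(u-x).
$$
These functions are even. Their Hessians, divided by $2N$, are $L$-Lipschitz and lie in $\cA$ and $\cB$ by convexity. Since $\E\|\zeta\|^2<\infty$, almost surely $(V_u,U_u)\in\cP_{2N}$. Let $q_u$ and $\tau_u$ be the quantities \eqref{eqn:qtau} for this pair, with $2N$ in place of $N$.

Both $\zeta$ and $\nabla U_u(\zeta)=\nabla U(\xi)-\nabla U(\xi')$ have conditional mean zero, by symmetry. Therefore
\begin{align*}
\E q_u&=\frac1{2N}\,\E\Big[\nabla^2U(\xi)+\nabla^2U(\xi')-\big(\nabla U(\xi)-\nabla U(\xi')\big)\big(\nabla U(\xi)-\nabla U(\xi')\big)^T\Big]=q,\\
\E\tau_u&=2N\,\E\|\zeta\|^2=\tau.
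\end{align*}
Inequality \eqref{eqn:prop} is affine in $(q,\tau)$. So if it holds for all even pairs in $\cP_{2N}$, then it holds for all pairs in $\cP_N$, with the same $\varepsilon$.

Fix $\varepsilon>0$. By Proposition~\ref{prop}, inequality \eqref{eqn:prop} holds for all even pairs in $\cP_{2^k}$ when $k$ is large. Descending $k$ times, we obtain it for all pairs in $\cP_1$. For each such pair $\tau$ is finite, so letting $\varepsilon\to0$ gives $\ell(q)\le\beta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:kernels}}\label{appendix:B}

\begin{proof}[Proof of Theorem~\ref{thm:kernels}]
The implication (c)$\Rightarrow$(b) follows from (KR) by taking weak limits, and (b)$\Rightarrow$(a) follows by rescaling.

Assume (a). Let $\xi$ be uniform on $S=\MM(X)$, fix $\sigma>0$, and put $k=K*\gamma_\sigma$. This density is smooth and positive, and it vanishes at infinity. Rescaling $\hat f_{K,1/t}$ and convolving with $\gamma_\sigma$, we see that
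$$
F_t(y)=\E\,k(y-t\xi)
$$
is an MTP$_2$ function for every $t>0$.

We first let $t\to\infty$ to show that $k$ is a product. Fix $i\ne j$. The projection of $S$ is not a chain, so there are $s,p\in S$ with $s_i<p_i$ and $s_j>p_j$. Then $s'=s\vee p\in S$ satisfies $s\le s'$, $s_i<s_i'$ and $s_j=s_j'$. Let $a,b\in\R^d$ agree outside the coordinates $i,j$, with $a_j>b_j$. Let $a',b'$ be obtained from $a,b$ by exchanging their $j$-th coordinates. For large $t$,
$$
(ts+a)\wedge(ts'+b)=ts+a',\qquad(ts+a)\vee(ts'+b)=ts'+b'.
$$
For each $r\in S$ and $w\in\R^d$ we have $F_t(tr+w)\to k(w)/|S|$. Showing only the coordinates $i,j$, the MTP$_2$ inequality therefore gives in the limit
$$
k(a_i,a_j)\,k(b_i,b_j)\le k(a_i,b_j)\,k(b_i,a_j).
$$
No order between $a_i$ and $b_i$ was assumed, and exchanging them gives the reverse inequality. Thus equality holds, and $\partial_i\partial_j\log k=0$. As this is true for all $i\ne j$, we have $\log k(y)=\sum_i\psi_i(y_i)$ for smooth functions $\psi_i$.

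We now let $t\to0$ to show that each $\psi_i$ is concave. For $i\ne j$, the derivative $\partial_i\partial_j\log F_t(y)$ is the covariance of $\psi_i'(y_i-ts_i)$ and $\psi_j'(y_j-ts_j)$ when $s\in S$ is given weight proportional to $k(y-ts)$. It is nonnegative. Dividing by $t^2$ and letting $t\to0$ yields
$$
\psi_i''(y_i)\,\psi_j''(y_j)\,\Cov(\xi_i,\xi_j)\ge0.
$$
By Hoeffding's formula,
$$
\Cov(\xi_i,\xi_j)=\iint\Cov\big(\mathbf 1\{\xi_i>u\},\mathbf 1\{\xi_j>v\}\big)\,du\,dv,
$$
and the integrand is nonnegative by the FKG inequality. If the integral vanished, $\xi_i$ and $\xi_j$ would be independent, and the projection of $S$ would be a Cartesian product. So $\Cov(\xi_i,\xi_j)>0$. Since $e^{\psi_j}$ is integrable, $\psi_j''$ is negative somewhere. Hence $\psi_i''\le0$ everywhere.

Thus $K*\gamma_\sigma$ is the product of its marginals, and these are log-concave, for every $\sigma>0$. As $\sigma\to0$, the density $K*\gamma_\sigma$ and its marginals converge almost everywhere to $K$ and its marginals. A pointwise lower limit of log-concave functions is log-concave, so (c) follows.
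\end{proof}

\begin{remark}
Let $X$ be an i.i.d.\ sample of size $n$ from an MTP$_2$ density, and fix $i\ne j$. A chain in the plane has measure zero, so two sample points are ordered oppositely in the coordinates $i,j$ with positive probability. Hence the probability that the projection of $\MM(X)$ is a chain tends to zero.

If the projection is a Cartesian product, then some point of $\MM(X)$ is both lowest in coordinate $i$ and highest in coordinate $j$. The points of $\MM(X)$ without this property form a min-max closed set, so some sample point has it. By the FKG inequality, a given sample point lies both below the $a$-quantile of coordinate $i$ and above the $(1-a)$-quantile of coordinate $j$ with probability at most $a^2$. The projection is therefore a product with probability at most $2(1-a)^n+na^2$, which tends to zero for $a=n^{-3/4}$. Thus $X$ is nondegenerate with probability tending to one.
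\end{remark}

\section{Discussion of Counterexample~\ref{counter}}\label{appendix:C}

Put
$$
J(x_2,x_3)=J_0\big(\sqrt{x_2^2+x_3^2}\,\big)=\frac1{2\pi}\int_0^{2\pi}\cos(x_2\cos\theta+x_3\sin\theta)\,d\theta
$$
and $v(x)=\cos(x_1)J(x_2,x_3)$. The function $v$ and its derivatives are bounded, and $\partial_1^2v=-v=\partial_2^2v+\partial_3^2v$. The only element of $H(g)$ is $B=\operatorname{diag}(2,1,1)$. So every $M\in H(f)+H(g)$ satisfies $M_{11}=M_{22}+M_{33}$.

Suppose that such an $M$ is positive definite. Write $M=\left(\begin{smallmatrix}m&p^T\\p&P\end{smallmatrix}\right)$ and $C=M^{-1}$. Then $P\preceq mI$, because $\tr P=m$. Block inversion gives $C_{11}=(m-p^TP^{-1}p)^{-1}$ and
$$
C_{22}+C_{33}=\tr P^{-1}+C_{11}\,p^TP^{-2}p\ \ge\ \frac{1+C_{11}\,p^TP^{-1}p}m=C_{11}.
$$
Let $\xi$ have the even density proportional to $fg$. By \eqref{eqn:hess}, $-\nabla^2\log(f*g)(0)=B-B\Cov(\xi)B$. The conclusion of Theorem~\ref{thm:conv} would place $\Cov(\xi)$ in the closed convex hull of the matrices $C$, and so would imply
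\begin{equation}\label{eqn:false}
\Var\xi_1\le\Var\xi_2+\Var\xi_3.
\end{equation}

The minimum of $v$ is $-1$. We have $0<J\le1$ on the unit disc, and $\sup|J|<1$ outside it. So for small $\eta>0$, the inequality $v(x)\le-1+\eta$ forces $|x_1|\ge3$ and $x_2^2+x_3^2\le1$. Comparison with the open set $\{v<-1+\eta/2\}$ shows that the set $\{v>-1+\eta\}$ contributes $O(e^{-N\eta/2})$ to $\E(1+\|\xi\|^2)$. As $N\to\infty$, the left side of \eqref{eqn:false} is therefore at least $9-o(1)$ and the right side is at most $1+o(1)$. Hence \eqref{eqn:false} fails for large $N$.

\end{document}
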